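# EXACT ALGORITHMS AND HARDNESS RESULTS FOR INTEGER CAPACITY EXPANSION AND PRODUCTION PLANNING

Claude

*Autonomous unpublished manuscript*

## Abstract

Barchi's integer programs plan capacity, production and inventory jointly over $N$ periods. His convexity theorem prunes an enumeration whose size depends on the demands. Here that enumeration is replaced by exact algorithms with proved running times.

For one shift and any size of capacity block, some integer optimum lies within $2N\cdot4^{N/5}$ blocks of any linear programming optimum, and the base $4^{1/5}$ is best possible. An optimum can then be found in $O(1.742^N)$ arithmetic operations, whatever the demands and linear costs.

If production costs are also non-speculative, $N^{O(s+1)}$ operations suffice. Here $s$ counts the declining runs of demand, or the individual declines when capacity may be scrapped. In particular, Barchi's case of non-decreasing demand and non-increasing costs is solvable in polynomial time.

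The problem is NP-hard even with stationary costs. It is also NP-hard for non-decreasing demand with speculative costs, and W[1]-hard in $s$ with non-speculative costs.

# Chapter I

## I.1 Introduction

A firm can meet a future demand by buying machines or by producing early on those it owns. Since machines and workers come in whole units, the choice is an integer program. Barchi (Barchi 72) formulated two versions: the CPI model, in which capacity only increases, and the CIDPI model, in which it may also be scrapped.

His main theorem (his Theorem 2.3, with Theorem 2.6 for CIDPI) states that total cost is convex along certain rays of capacity plans. It fathoms parts of a branch and bound tree, but gives no bound on the work that is independent of the demands. Even for non-decreasing demand and non-increasing costs (his Theorem 2.4), the method remains an enumeration.

The present work applies convexity along all elementary directions of the model and determines how long those directions can be. This confines an optimum to a window whose size is independent of demands and costs. A second structural argument gives a polynomial algorithm for one shift and non-speculative costs when demand turns downward a bounded number of times. Unless P = NP, neither the cost condition nor the demand condition can be dropped.

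## I.2 Problem Formulation

Capacity is bought in blocks, each able to make $k$ units per shift, and there are $q$ shifts. Output is measured in multiples of $k$, so the demands $d_i\ge0$ may be fractional. The variables are

- $W_i$: blocks held in period $i$, with $W_0=w_0$ a given non-negative integer;
- $x_{il}$: production in shift $l$ of period $i$;
- $v_i$: inventory at the end of period $i$.

The unit costs of production, holding, construction and maintenance are $p_{il},h_i,c_i,m_i\ge0$. A capacity change $t$ costs $g_i(t)=c_it$ if $t\ge0$. If $t<0$, then $g_i(t)=+\infty$ for CPI and $g_i(t)=f_it$ for CIDPI. As in (Barchi 72), the salvage values $f_i$ may be negative and satisfy
$$f_j<c_i+m_i+\dots+m_{j-1}\qquad(i\le j).$$
The case $i=j$ makes $g_i$ convex. The problem is

$$\text{IP:}\qquad\min Z=\sum_{i=1}^N\Big[g_i(W_i-W_{i-1})+m_iW_i+\sum_lp_{il}x_{il}+h_iv_i\Big]$$

s.t.

$$0\le x_{il}\le W_i \tag{1.1}$$

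$$v_{i-1}+\sum_lx_{il}-v_i=d_i \tag{1.2}$$

$$v\ge0,\quad v_0=v_N=0,\quad W\text{ INTEGER}.$$

A feasible solution is called a *plan*, and the linear relaxation is called LP. Initial and final stocks have been netted into the demands, which changes $Z$ by a constant. For fixed integer $W$ the remainder is a transportation problem, so production and inventory may be taken integer in the original units. Thus IP includes Barchi's models P1 and P2 and their block and multi-shift extensions.

Write $D_i=d_1+\dots+d_i$, let $X_i=D_i+v_i$ be cumulative production, and put $U=\max(1,w_0,\lceil D_N\rceil)$. An *operation* is an arithmetic step, comparison or rounding on numbers of polynomial length. Throughout, $N\ge2$.

## I.3 Related Literature

The closest work is Barchi's thesis and its journal version (Barchi-Sparrow-Vemuganti 75). Efficient methods are known for related models with divisible capacity and monotone demand (Lippman et al. 67, Rao 76, Erlenkotter 77). Integer numbers of machines with start-up costs have been studied through valid inequalities and extended formulations (Gicquel-Wolsey-Minoux 12). The classical hardness proofs for lot sizing use set-up or other non-convex production costs (Florian-Lenstra-Rinnooy Kan 80, Bitran-Yanasse 82), which IP does not have. No earlier hardness proof for IP, or polynomial algorithm for its non-decreasing demand case, is known to the author.

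General integer programming in $O(N)$ variables takes $(\log N)^{O(N)}$ times a polynomial (Reis-Rothvoss 23). General proximity theorems (Cook et al. 86, Hochbaum-Shanthikumar 90), together with Hadamard's inequality, give a window of size $2^{O(N)}$. Their exchange argument is used in Theorem 2.1, and the new element there is the exact base.

Dynamic programming over cumulative production, with at most one partly used period between stockouts, goes back to (Florian-Klein 71). A recent general treatment for *given* capacities is (Mehiri-Absi-Suzanne 26). Section II.1 adapts these standard ideas. In IP the capacities themselves are unknown, and the main task is to find a short list of candidates for them.

Integer programs with path-like matrices are NP-hard (Briański et al. 25). That proof passes one large number along a chain of tests, as Chapter III does, but it is free to choose the matrix. In Chapter III the matrix is fixed by $N$. Encoding choices by residues modulo small primes is classical (Stockmeyer-Meyer 73), and a related Diophantine argument shows that mixing sets are hard (Eisenbrand-Rothvoss 09).

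## I.4 Plan of the Work

Chapter II develops the general algorithm and then the polynomial algorithm for special demands and costs. Chapter III contains the hardness results. Chapter IV gives conclusions and extensions.

# Chapter II

## II.1 Transformation of IP

**Lemma 2.1** Replacing every $W_i$ by $\min(W_i,U)$ preserves feasibility and does not increase cost. Hence IP and LP have optimal solutions.

**Proof:** Feasibility follows from $x_{il}\le D_N$. The capacity cost is the integral over $\lambda>0$ of the capacity cost of the 0-1 sequence $[W_i>\lambda]$. For $\lambda\ge U$ this sequence starts at zero. Each of its runs of ones either reaches the horizon or costs $c_i+m_i+\dots+m_{j-1}-f_j$. In both cases its cost is non-negative. QED

Let $\psi_i(x,W)$ be the least cost of producing $x$ in period $i$ with $W$ blocks. It is finite on $[0,qW]$ and linear between consecutive multiples of $W$. A plan can therefore be described by $(W,X)$ alone. Let
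$$G=\{D_0,\dots,D_N\}+\mathbb Z .$$

**Lemma 2.2** Every plan can be changed, keeping $W$ and without increasing cost, so that every $X_i$ lies in $G$ and has moved by at most 1.

**Proof:** Take a residue class modulo 1 that is outside $G$ and contains some $X_i$. Shift all $X_i$ in this class by a common amount. All bounds and cost breakpoints have the form $X_i=D_i$ or $X_i-X_{i-1}=\text{integer}$. So the plan stays feasible, with linear cost, until the class meets $G$ or the class of another $X_j$. Move that far in a direction in which cost does not increase, and repeat. Each move removes a class, and no $X_i$ passes an integer, since $\mathbb Z\subset G$. QED

**Lemma 2.3** Suppose each period has sorted lists of at most $\alpha$ values for $W_i$ and $\beta$ values for $X_i$. A cheapest plan using only listed values can be found in $O(qN\alpha\beta)$ operations.

**Proof:** Start from the single state $F_0(w_0,0)=0$. For listed $W\ge0$ and $X\ge D_i$, compute
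$$F_i(W,X)=m_iW+h_i(X-D_i)+\min_{X'}\Big\{\psi_i(X-X',W)+\min_{W'}\big[g_i(W-W')+F_{i-1}(W',X')\big]\Big\}.$$
The answer is $\min_WF_N(W,D_N)$.

For fixed $X'$, a forward and a backward sweep give all the inner minima, because $g_i$ is linear or infinite on each side of zero. For fixed $W$, each of the $q$ linear pieces of $\psi_i$ requires a minimum over a window that moves monotonically with $X$. A queue gives these minima in linear time. QED

## II.2 Properties of IP

A *direction* is a vector $(W,x,v)$ satisfying (1.2) with $d=0$ and $W_0=v_0=v_N=0$. Directions form a space of dimension less than $(q+1)N$. A direction is determined by the values of the linear *forms*
$$W_i-W_{i-1},\qquad x_{il},\qquad W_i-x_{il},\qquad v_i .$$
A non-zero direction $e$ is *elementary* if its set of non-vanishing forms is minimal. In that case, any direction annihilated by all the forms that vanish at $e$ is a multiple of $e$. Define
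$$\theta=\max_{t=2,3,\dots}\big(q(t-1)\big)^{1/t}.$$
For one shift, $\theta=4^{1/5}$.

**Lemma 2.4** An elementary direction with $W\ne0$ has a positive multiple in which $W$ is integer, $|W_i|\le\theta^N$ and $|v_i|\le qN\theta^N$.

**Proof:** Let $e=(W,x,v)$. A *level* is a maximal interval of periods on which $W$ is constant and non-zero. A *cycle* is an interval $(a,b]$ between consecutive zeros of $v$. A pair $(i,l)$ is *free* if $x_{il}\notin\{0,W_i\}$.

A cycle has at most one free pair. Otherwise, moving production between two of them would give a direction with zero capacity part that is annihilated by every form vanishing at $e$.

For a cycle $C$ with no free pair and a level $P$, let $H(C,P)$ count the pairs with $i\in C\cap P$ and $x_{il}=W_i$. The vector $\delta$ of level values satisfies $H\delta=0$.

Conversely, any $\delta'$ with $H\delta'=0$ defines a direction. Use $\delta'$ on the levels and zero capacity elsewhere. Set each non-free production to zero or to capacity, as in $e$, and let each free pair balance its cycle. Every form vanishing at $e$ vanishes on this direction. Hence $\ker H$ is spanned by $\delta$, which has no zero entry.

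Delete the zero rows of $H$, and consider the bipartite graph of its non-zero entries.

- It is a forest. Its two sides are families of disjoint intervals, so in any subgraph an interval that ends first has at most one neighbor.
- It is connected, since the restriction of $\delta$ to a component lies in $\ker H$.
- Every row has degree at least two, since $\delta$ has no zero entry.

With $\alpha$ rows and $\beta$ columns, the number of edges is $\alpha+\beta-1\ge2\alpha$. Also $\beta-\alpha\le\dim\ker H=1$. Thus every row has degree exactly two.

For a level $P$, take the product over all rows $C$ of $H(C,P_C)$, where $P_C$ is the neighbor of $C$ farther from $P$. Give these products opposite signs on levels that share a row. The result is a non-zero integer vector in $\ker H$. Each row $C$ meets two levels, so its entries are at most $q(|C|-1)\le\theta^{|C|}$. The cycles are disjoint, so each product is at most $\theta^N$.

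Finally, $v_i$ is, up to sign, a sum of non-free productions between $i$ and one of the two ends of its cycle. This gives the last bound. QED

Put $\Phi=(q+1)N\theta^N$.

**Theorem 2.1** For every optimal solution $(W^*,X^*)$ of LP there is an optimal plan with
$$|W_i-W_i^*|\le\Phi,\qquad|X_i-X_i^*|\le qN\Phi\qquad(i=1,\dots,N).$$

**Proof:** Let $y^*$ be the LP solution in the variables $(W,x,v)$. Among optimal plans choose $y$ to minimize the sum of the absolute values of the forms at $y-y^*$.

Every vector of a subspace is a sum of elementary vectors that conform to it in sign, with no more terms than the dimension (Rockafellar 69). Thus $y-y^*=\sum_j\lambda_je^j$, with fewer than $(q+1)N$ terms and all $\lambda_j>0$. Each form at $e^j$ is zero or has the sign it has at $y-y^*$. Scale the $e^j$ with non-zero capacity part as in Lemma 2.4.

Give infeasible points infinite cost. Then $Z$ is a linear function plus a sum of convex functions of single forms. For $0<\lambda\le\lambda_j$ and $e=\lambda e^j$, convexity in each form gives
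$$Z(y-e)+Z(y^*+e)\le Z(y)+Z(y^*).$$
Since $y^*$ is optimal for LP, $Z(y-e)\le Z(y)$. Moreover $y-e$ is closer to $y^*$, so its capacities cannot all be integer. It follows that every $e^j$ has non-zero capacity part and every $\lambda_j<1$. Summing the bounds of Lemma 2.4 finishes the proof. QED

**Theorem 2.2** For every $N=5n+2$ with $n\ge1$, there is a CPI instance with $q=k=1$ whose optimal capacities for LP and for IP are unique and differ by $3\cdot4^{n-1}$ in period $N$. Hence the base $4^{1/5}$ cannot be lowered.

**Proof:** Take $w_0=0$, $p=0$ and $m_i=2$. Let $c_i=0$ in periods $1,7,12,\dots,N$, and $c_i=2$ otherwise. Let $h_2=1$, let $h_i=2$ in periods $7,12,\dots,N$, and let $h_i=0$ otherwise. Put $\delta_0^*=1/2$ and $\delta_j^*=j4^n$ for $j\ge1$. The non-zero demands are $d_2=1$ and $d_{5j+2}=4\delta^*_{j-1}+\delta^*_j$. Then
$$Z-2D_N=\sum c_i(W_i-W_{i-1})+2\sum(W_i-x_i)+\sum h_iv_i .$$

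Write $\delta_0=W_1$ and $\delta_j=W_{5j+2}$. The right side vanishes exactly when capacity is bought only where it is free, none is idle, and $v_2=v_7=\dots=0$. These conditions give the single solution $\delta=\delta^*$.

An all-integer plan therefore has $Z-2D_N\ge1$. Equality requires the same conditions, except that $v_2=1$. They give $\delta_0=1$ and $\delta_j=\delta_j^*-3(-4)^{j-1}$. This sequence is non-decreasing, so it defines the optimal plan. QED

## II.3 Algorithm for IP

**Step 1** Solve LP with $W\le U$, obtaining $(W^*,X^*)$.

**Step 2** For $W_i$, list the integers of $[0,U]$ within $\Phi$ of $W_i^*$. For $X_i$, list the points of $G\cap[D_i,D_N]$ within $qN\Phi+1$ of $X_i^*$.

**Step 3** Apply Lemma 2.3 and trace back the minimizers.

**Theorem 2.3** The algorithm solves CPI and CIDPI in $(qN)^{O(1)}\min(U,\theta^N)^2$ operations. For one shift this is $O(1.742^N)$, independently of the demands, costs and block size.

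**Proof:** By Theorem 2.1 and Lemmas 2.1 and 2.2, the lists contain an optimal plan. Each list has length $(qN)^{O(1)}\min(U,\theta^N)$. LP can be written with a matrix of entries $0,\pm1$, so Step 1 takes $(qN)^{O(1)}$ operations (Tardos 86). Finally, $4^{2/5}<1.742$. QED

## II.4 The Models Under Special Demand and Cost Assumptions

The following assumption holds throughout this section.

**(a)** There is one shift, and production costs are *non-speculative*: $p_i+h_i\ge p_{i+1}$ for $i<N$.

Stationary and non-increasing production costs are non-speculative. No monotonicity is required of $c$, $m$, $f$ or $h$.

Write down in order the signs of the non-zero differences $d_{i+1}-d_i$. The number $s$ of *downturns* is the number of maximal runs of minus signs for CPI, and the number of minus signs for CIDPI. Non-decreasing demand has $s=0$. For CPI, demand that rises and then falls has $s=1$.

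For given $W\ge0$, the *latest schedule* is
$$v_N=0,\qquad v_{i-1}=\max(0,\ v_i+d_i-W_i),\qquad x_i=\min(W_i,\ v_i+d_i).$$
It is feasible when it gives $v_0=0$. Suppose that $v'\ge0$ satisfies
$$v'_0=v'_N=0,\qquad W_i-d_i-v'_i+v'_{i-1}\ge0 . \tag{2.1}$$
Backward induction gives $v\le v'$, so the latest schedule is feasible. Production and holding cost equals a constant plus $\sum_{i<N}(p_i+h_i-p_{i+1})v_i$. By (a), the latest schedule is optimal for $W$, and its cost is at most this expression evaluated at $v'$.

Let $T(W)$ be the least total cost with capacities $W$. Fix the lexicographically smallest optimal $W$, together with its latest schedule. Write $u_i=W_i-x_i$ for idle capacity, and put $R=N^{s+2}$. The horizon is partitioned in two ways.

*Plateaus.* Period $i$ is a *break* if $|W_i-W_{i-1}|\ge R$. Cutting before each break divides the horizon into plateaus. If period 1 is not a break, its plateau is *initial*. A plateau is *large* if $W_i\ge R$ throughout, and *small* otherwise. The numbers $0,w_0,d_1,\dots,d_N$ are *anchors*. A plateau is *floating* if every $W_i$ on it is more than $2R$ from every anchor. Floating plateaus are large and not initial.

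*Cycles.* In this section a cycle is an interval $(a,b]$ between consecutive indices with $v_i<R$. In a cycle, $u_i=0$ for $i>a+1$, because $v_{i-1}>0$. The cycle is *tight* if $u_{a+1}<R$. Summing (1.2) over a tight cycle gives
$$\Big|\sum_{a<i\le b}W_i-(D_b-D_a)\Big|<2R. \tag{2.2}$$

**Lemma 2.5** Let $e$ be an integer vector with $|e_i|\le R/N$. Suppose it is constant on each plateau, is zero on initial and small plateaus, and sums to zero on each tight cycle. Then $e=0$.

**Proof:** Put $\eta_i=0$ where $v_i<R$. For $a<i<b$ in a cycle $(a,b]$, put $\eta_i=e_{i+1}+\dots+e_b$. The capacities $W\pm e$ and the stocks $v\mp\eta$ are non-negative.

The slack in (2.1) changes only in the first period of a cycle, where it changes by plus or minus the sum of $e$ over the cycle. This sum is zero for a tight cycle. For any other cycle its absolute value is at most $R\le u_{a+1}$. So (2.1) holds for both signs.

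The differences $W_i-W_{i-1}$ change only at breaks, and by at most $2R/N\le R$. Each therefore stays in one linear piece of $g_i$. Consequently
$$T(W+e)+T(W-e)\le2T(W),$$
and both $W+e$ and $W-e$ are optimal. If $e\ne0$, one of them is lexicographically smaller than $W$. QED

**Corollary 2.5.1** A cycle meets at most three large plateaus.

**Proof:** Otherwise two of them, $P$ and $P'$, contain neither the first nor the last period of the cycle. Taking $e=|P'|$ on $P$, $e=-|P|$ on $P'$, and zero elsewhere contradicts Lemma 2.5. QED

Let $B$ be the matrix with a row for each tight cycle $C$, a column for each floating plateau $P$, and entries $|C\cap P|$. Its *components* are those of the bipartite graph of non-zero entries. The shape of the demand enters through the next lemma.

**Lemma 2.6** Each component of $B$ has at most $s+1$ rows, and the columns of $B$ are linearly independent.

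**Proof:** Suppose a floating plateau meets two successive tight cycles $(a,b]$ and $(a',b']$. It then contains periods $b,\dots,a'+1$. The equation $W_i=d_i+u_i+v_i-v_{i-1}$ gives
$$W_b<d_b+2R,\qquad W_{a'+1}>d_{a'+1}-R.$$
On this plateau $|W_i-d_i|>2R$. So $W_i-d_i$ is negative at $b$ and positive at $a'+1$, and some $i\in[b,a']$ has
$$W_i<d_i-2R,\qquad W_{i+1}>d_{i+1}+2R.$$
Since $|W_{i+1}-W_i|<R$, it follows that $d_i>d_{i+1}$.

Different pairs of successive tight cycles give different indices $i$. For CPI, two such indices $i<i'$ satisfy
$$d_{i'}>W_{i'}\ge W_{i+1}>d_{i+1},$$
so demand rises between them and they belong to different runs. In either model, then, at most $s$ successive pairs are joined by a floating plateau. Plateaus are intervals, so a component with $r$ rows contains $r-1$ joined pairs. This proves the first claim.

A minimal dependent set of columns would lie in one component and have rank at most $s+1$. Row sums of $B$ are at most $N$, so Cramer's rule would give a non-zero integer dependence with entries at most $N^{s+1}=R/N$ in absolute value. This contradicts Lemma 2.5. QED

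Put $\Gamma=3N^{s+3}R$.

**Lemma 2.7** A set $\mathcal A$ can be computed from the data in $N^{O(s+1)}$ operations with the following property. Every plateau $P$ has a value $a_P\in\mathcal A$ with $|W_i-a_P|\le\Gamma$ on $P$, and $a_P=0$ if $P$ is small.

**Proof:** Choose a representative $\ell_P$ for each plateau. If $P$ is small, take zero. If $P$ is floating, take its first capacity. Otherwise take an anchor within $2R$ of one of its capacities. In all cases $|W_i-\ell_P|\le(N+1)R$ on $P$. By (2.2), each tight cycle $C=(a,b]$ satisfies
$$\Big|\sum_P|C\cap P|\,\ell_P-(D_b-D_a)\Big|\le2R+N(N+1)R\le2N^2R. \tag{2.3}$$

Consider the component of a floating plateau. By Lemma 2.6, all its columns and some of its rows form a nonsingular matrix $B'$ of order at most $s+1\le N$. For those rows, move the non-floating terms of (2.3) to the right side. This gives a system $B'\ell=\gamma$ that the floating representatives satisfy up to an error of $2N^2R$ in each row.

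The entries of $B'^{-1}$ are at most $N^s$ in absolute value. So each floating representative is within $2N^{s+3}R$ of its coordinate of $B'^{-1}\gamma$, and every capacity on its plateau is within $\Gamma$ of that coordinate.

By Corollary 2.5.1, a row of the system is described by $a$, $b$ and at most three terms. Each term consists of an integer coefficient at most $N$ and either a column index or an anchor. There are $N^{O(1)}$ possible rows, and hence $N^{O(s+1)}$ possible systems. Solve all the nonsingular ones, and let $\mathcal A$ consist of the coordinates found and the anchors. QED

**Theorem 2.4** Under assumption (a), CPI and CIDPI with $s$ downturns can be solved exactly in $N^{O(s+1)}$ operations, for any block size.

**Proof:** For $W_i$, list the non-negative integers within $\Gamma$ of $\mathcal A$. If $i$ lies in the cycle $(a,b]$, then
$$X_i=D_b+v_b-(W_{i+1}+\dots+W_b).$$
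By Corollary 2.5.1 and Lemma 2.7, this is within $N\Gamma+R$ of a number
$$D_b-t_1a_1-t_2a_2-t_3a_3,\qquad a_1,a_2,a_3\in\mathcal A,\quad t_1,t_2,t_3\in\{0,\dots,N\}.$$
For $X_i$, list the points of $G$ within $N\Gamma+R+1$ of any such number. All lists have length $N^{O(s+1)}$, and by Lemma 2.2 they contain an optimal plan. Apply Lemma 2.3. QED

**Corollary 2.4.1** Under assumption (a), both models are solvable in polynomial time for non-decreasing demand. So is CPI for demand that rises and then falls.

This includes the cases of Theorem 2.4 and Lemma 2.13 of (Barchi 72), which also require $k=1$ and monotonicity of all costs.

# Chapter III

In this chapter $q=k=1$, and plans are taken to be all-integer. Write $\Delta_i=W_i-W_{i-1}$ and $u_i=W_i-x_i$. One pattern of demand underlies all three reductions.

## III.1 Chains

A *chain* is a list of pairs $(t_j,z_j)$, $j=1,\dots,n$, of integer moduli $t_j\ge2$ and residues $0\le z_j<t_j$. An integer sequence $y_1,\dots,y_n$ is *admissible* if $y_j\equiv z_j\pmod{t_j}$ for all $j$. Put
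$$t_0=1+\max_{j\ge1} t_j,\qquad L=t_1t_2\cdots t_n,\qquad w_0=A=10L.$$

The horizon consists of $n$ consecutive *links*. Link $j$ has $t_{j-1}+t_j$ periods, whose *offsets* $\sigma_i$ run from $-t_{j-1}$ to $t_j-1$. Its only demand falls in its last period and equals
$$E_j=t_{j-1}\,jA+t_j(j+1)A+\varepsilon_j,$$
where $\varepsilon_1=z_1-A/2$ and $\varepsilon_j=-(-1)^j(z_j-z_{j-1})$ for $j\ge2$. The instance has size polynomial in $\sum t_j$.

For a plan, let $\delta_j$ and $V_j$ be the capacity and inventory at the end of link $j$, with $\delta_0=A$. The plan defines the admissible sequence
$$y_j=z_j+(-1)^jt_j\big(\delta_j-(j+1)A\big). \tag{3.1}$$

**Lemma 3.1** (i) Every plan satisfies, for $j\ge2$,
$$(-1)^j(y_j-y_{j-1})=\sum_{i\in\text{link }j}(\sigma_i\Delta_i+u_i)+V_j-V_{j-1}. \tag{3.2}$$

(ii) Let $y$ be admissible with all $|y_j|\le2L$. For each $j\ge2$, suppose that $(-1)^j(y_j-y_{j-1})$ is written as a sum of at most $4L$ non-zero offsets of link $j$, with repetition allowed. Then there is a plan that buys one unit at each of these offsets, makes all other purchases at offset zero, and scraps nothing. It has all $V_j=0$ and has $u_i=0$ for $i\ge2$. It produces at least $0.3jA$ in every period of link $j$.

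**Proof:** A capacity change at offset $\sigma$ affects $t_j-\sigma$ periods of link $j$. The total capacity of the link is therefore
$$t_{j-1}\delta_{j-1}+t_j\delta_j-\sum\sigma_i\Delta_i .$$
By (1.2) it also equals $E_j+\sum u_i+V_j-V_{j-1}$. Substitution of (3.1) shows that $t_{j-1}\delta_{j-1}+t_j\delta_j-E_j$ equals $(-1)^j(y_j-y_{j-1})$ for $j\ge2$, and $A/2-y_1$ for $j=1$. This proves (i).

For (ii), define the integers $\delta_j$ by (3.1). Then $|\delta_j-(j+1)A|\le2L$, so $\delta_j-\delta_{j-1}\ge6L$. This leaves a non-negative number of units to buy at offset zero. Produce $x_1=A/2+y_1\in[0.3A,0.7A]$, and produce at full capacity afterwards. By the same computation, link $j$ produces exactly $E_j$. Its capacities are at least $\delta_{j-1}\ge0.8jA$. QED

## III.2 Stationary Costs

The *variation* of a sequence $y$ is $\sum_{j\ge2}|y_j-y_{j-1}|$.

**Lemma 3.2** Finding the least variation of an admissible sequence is NP-hard, even when the moduli are written in unary and $t_n=2$.

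**Proof:** For odd $t=2\tau+1$, let $\|y\|$ be the distance from $y$ to $t\mathbb Z$. For integer $y$,
$$2\|y\|+\|y-\tau\|+\|y+\tau\|=\begin{cases}t-1&\text{if }t\mid y,\\ t&\text{otherwise.}\end{cases} \tag{3.3}$$
Indeed, the sum is $2\tau$ at $y=0$, and it is $2y+(\tau-y)+(\tau+1-y)$ for $1\le y\le\tau$. Symmetry and periodicity give the other cases.

The reduction is from unweighted maximum cut (Garey-Johnson-Stockmeyer 76). Give the vertices distinct odd primes $\pi_a$ of polynomial size. For an edge $ab$, put $t_{ab}=\pi_a\pi_b=2\tau+1$. Consider the two residues modulo $t_{ab}$ that are $0$ modulo one of the two primes and $1$ modulo the other. For each such residue $z$, create four *tests* with modulus $t_{ab}$ and residues $z,\ z,\ z+\tau,\ z-\tau$.

By (3.3), the distances from an integer $y$ to these eight residue classes sum to $2t_{ab}-1$ if $y$ has one of the two special residues. Otherwise they sum to $2t_{ab}$. Every edge of the first kind crosses the cut defined by $\{a:\pi_a\mid y\}$. Conversely, the Chinese remainder theorem realizes any cut by residues 0 and 1.

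Let $Q$ be a prime of polynomial size exceeding the sum of all test moduli. Form a chain that begins with the *base* entry $(Q,0)$, follows each test by another base entry, and ends with an extra entry $(2,0)$.

If two base values differ, the variation is at least $Q$. If they all equal $y$, the variation is at least twice the total distance from $y$ to the test classes. This bound is less than $Q$, and it is attained when $y$ is even. A multiple of $2Q$ can be given any residues modulo the $\pi_a$. Hence the least variation is $4\sum t_{ab}$ minus twice the size of a maximum cut. QED

**Theorem 3.1** CPI is NP-hard with $q=k=1$ and stationary costs $p=0$, $h=2$, $c=4$ and integer $m<2N$. The same holds for CIDPI with the stationary value $f=-2N^2$.

**Proof:** Take a chain with $t_n=2$, and let $m=2t_0-1$. Put $\rho_i=m+2\sigma_i+1$. Then $\rho_1=0$, and $\rho_i\ge2$ for $i\ge2$.

Two identities are needed. First, $h+\rho_i-\rho_{i+1}$ is zero inside a link and is $4t_j$ at the end of link $j<n$. Second,
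$$c+\sum_{l\ge i}(m-\rho_l)=\sigma_i^2 .$$
This follows by backward induction, since $\sigma_{i+1}^2=(\sigma_i+1)^2$ both inside and between links, and $c=(\sigma_N+1)^2$.

Split $mW_i$ as $(m-\rho_i)W_i+\rho_iW_i$. Substitute $W_i=A+\sum_{l\le i}\Delta_l$ in the first term and $W_i=d_i+u_i+v_i-v_{i-1}$ in the second. With $r_i=\max(0,-\Delta_i)$, this gives
$$Z=K+\sum_i\big[\sigma_i^2\Delta_i+(c-f)r_i\big]+\sum_i\rho_iu_i+\sum_{j<n}4t_jV_j ,$$
where $K=\sum\rho_id_i+A\sum(m-\rho_i)$. For CPI the terms in $r_i$ are absent.

Each bracket is at least $|\sigma_i\Delta_i|$, because $|\sigma_i|\le\sigma_i^2$ and $\sigma_i^2+|\sigma_i|\le2N^2$. By (3.2), $Z-K$ is at least the variation of the sequence (3.1).

Conversely, the least variation is at most $\sum_{j\ge1} t_j\le L$. Translating a minimizing sequence by a multiple of $L$ therefore gives one with all $|y_j|\le2L$. Apply Lemma 3.1(ii), using $|y_j-y_{j-1}|$ copies of the offset $+1$ or $-1$ in link $j$. For the resulting plan, $Z-K$ equals the variation. Thus $\min Z-K$ is the least variation, and Lemma 3.2 applies. QED

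With $W$ read as a work force, this shows that integer employment smoothing is NP-hard when wages and hiring, firing and holding costs are all constant over time.

## III.3 The Number of Downturns

**Theorem 3.2** Both models are W[1]-hard with parameter $s$, even for $q=k=1$ and $p=0$. Unless FPT = W[1], Theorem 2.4 cannot be improved to a fixed polynomial multiplied by a computable function of $s$.

**Proof:** In the multicolored clique problem a graph has $\kappa\ge2$ color classes, each numbered $0,\dots,\nu-1$. One asks for a clique with a vertex of each color. This problem is NP-hard, and it is W[1]-hard in $\kappa$ (Fellows et al. 09).

Give the colors distinct odd primes $\pi_a\ge\nu$ of polynomial size. For each pair of colors $a<b$, create the test $(2\pi_a\pi_b,1)$. Let $Q$ be twice a prime of polynomial size that exceeds every test modulus. Alternate base entries $(Q,0)$ with the tests, beginning and ending with a base entry. Then $n=\kappa(\kappa-1)+1$ and $s<n$, and the tests have even indices.

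If test $j$ belongs to the colors $a,b$, let $S_j=S_{j+1}$ be the set of odd $\sigma\in(0,t_j)$ for which the residues of $1-\sigma$ modulo $\pi_a$ and $\pi_b$ name adjacent vertices of those colors. These numbers are offsets of both link $j$ and link $j+1$. Choose the costs as follows:

- $c_i=0$ at offset zero, $c_i=1$ at the offsets $S_j$ of link $j\ge2$, and $c_i=n$ elsewhere;
- $m_1=0$, and $m_i=n$ for $i\ge2$;
- $h_i=n$ in period 1 and at the ends of links, and $h_i=0$ elsewhere;
- $p_i=0$, and for CIDPI $f_i=-n$.

Since $v_1=x_1$,
$$Z-nD_N=\sum_ig_i(\Delta_i)+n\sum_{i\ge2}u_i+n\sum_jV_j . \tag{3.4}$$
It will be shown that this can be at most $n-1$ exactly when the clique exists.

Suppose it is at most $n-1$. Then nothing is scrapped, nothing is bought at price $n$, and the last two sums vanish. Each $y_j-y_{j-1}$ is odd. By (3.2), each of the $n-1$ links $j\ge2$ buys a unit at an offset in $S_j$, and the budget allows exactly one per link.

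For a test $j$ this gives $y_j-y_{j-1}\in S_j$ and $y_j-y_{j+1}\in S_j$. Hence $|y_{j+1}-y_{j-1}|<Q$, so all base values equal a single number $y$. For every test, $y\equiv1-\sigma\pmod{t_j}$ with $\sigma\in S_j$. The residues of $y$ modulo the $\pi_a$ therefore name a clique.

Conversely, given a clique, choose a multiple $y\in[0,L)$ of $Q$ whose residues name it. For test $j$, take $\sigma\in(0,t_j)$ congruent to $1-y$. Then $\sigma\in S_j$. Give the test the value $y+\sigma$, and give all base entries the value $y$. Lemma 3.1(ii) yields a plan for which (3.4) equals $n-1$. QED

## III.4 Monotone Demand with Speculative Costs

**Theorem 3.3** If production costs may be speculative, both models are NP-hard for non-decreasing demand, even with $q=k=1$.

**Proof:** Modify the instance of Theorem 3.2. If link $j$ has $\ell_j$ periods, append $7\ell_j$ extra periods to it, with $m_i=0$, $c_i=n$, $f_i=-n$ and $p_i=2n$. Move the holding cost at the end of the link to its new last period, and give the other extra periods no holding cost. Spread $E_j$ over all $8\ell_j$ periods in integers as evenly as possible, with the smaller values first.

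Here $\varepsilon_1<0$, and for $j\ge2$ we have $|\varepsilon_j|=1$ and $\ell_j\le L$. Thus
$$\frac{E_j}{\ell_j}\le(j+1)A,\qquad\frac{E_{j+1}}{\ell_{j+1}}\ge(j+1)A+\frac{2A-1}{L}\ge(j+1)A+19 .$$
So demand is non-decreasing. In link $j$ it is at most $(j+1)A/8+1\le0.3jA$ per period.

Now $Z-n(D_N-d_1)$ equals the right side of (3.4), with idle capacity counted only in the original periods, plus $n$ times the production in the extra periods. If this is at most $n-1$, the extra periods have no production and no capacity changes. Deleting them gives a plan for the earlier instance with the same value of (3.4), and so a clique exists.

Conversely, extend the plan built from a clique by producing nothing in the extra periods. By Lemma 3.1(ii), it produces at least the current demand in each original period, and exactly $E_j$ in link $j$. It is therefore feasible, and it attains $n-1$. QED

# Chapter IV

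## IV.1 Conclusions

For one shift and any block size, the results for both models are as follows.

| Costs | Demand | Exact algorithm (operations) | Hardness |
|---|---|---|---|
| Non-speculative | Non-decreasing | $N^{O(1)}$ | |
| Non-speculative | $s$ downturns | $N^{O(s+1)}$ | W[1]-hard in $s$ |
| Stationary | General | $O(1.742^N)$ | NP-hard |
| General | Non-decreasing or general | $O(1.742^N)$ | NP-hard |

The hard instances use exponentially many blocks. Unless P = NP this is unavoidable, since Theorem 2.3 is polynomial in $N$ and $U$.

Barchi proposed starting his enumeration near the LP optimum. Theorems 2.1 and 2.2 determine, for one shift and up to a factor $O(N)$, how far such a search must extend in the worst case.

The exponent in Theorem 2.4 is large, and no computational experience is reported. Nor is it claimed that the base 1.742 of the running time is best possible.

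## IV.2 Extensions

Barchi listed backordering as an extension that seemed to need a new approach. Theorems 2.1 and 2.3 cover it. To allow delays of up to $M$ periods, replace $v_i\ge0$ by $X_i\ge D_{\max(0,i-M)}$, keep $v_N=0$, and charge a non-negative linear penalty for negative stock. The stock cost remains convex, and its breakpoints lie in $G$. The proofs use nothing more about it. The lists for $X_i$ and the recursion of Lemma 2.3 simply take the new lower bound and stock cost.

Three questions remain open. The first is whether Theorem 2.4 holds with several shifts or with backordering. The second is the complexity of CIDPI with non-increasing demand and non-speculative costs, where $s$ can be $N-1$. The third is whether the general problem can be solved in $2^{o(N)}$ operations.
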